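# WORST CASES FOR SWARUP'S FRACTIONAL SIMPLEX RULE ON NETWORKS AND DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Swarup's algorithm maximizes a ratio of linear functions by simplex pivots, entering at each step the variable with the largest criterion $\Delta_j$. We determine its worst case on two classes of constraints for which the same rule is strongly polynomial when the objective is linear. On uncapacitated acyclic networks with $n$ arcs, one sink, and positive supplies, the worst case is $n^{\Theta(\log n)}$ pivots. On Markov decision processes with $m$ states, at most two actions per state, positive initial weights, and any fixed discount factor, it is $2^{\Theta(m)}$ pivots. The examples have data of polynomial length, but their supplies and initial weights are very unequal.

---

SWARUP[1] gave a direct simplex method for the problem

$$\text{maximize } (c'X+\alpha)/(d'X+\beta)\quad\text{subject to } AX=b,\ X\geq 0, \tag{1}$$

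where $A$ is $m\times n$, the feasible set is bounded, and the denominator is positive on it. At a basic feasible solution let $N$ and $D$ be the numerator and the denominator, and let $\bar c_j$ and $\bar d_j$ be their reduced coefficients. The method enters a column for which

$$\Delta_j=D\bar c_j-N\bar d_j$$

is greatest, and stops when no $\Delta_j$ is positive. We call this *the algorithm*. MARTOS[2] proposed a similar method, which WAGNER AND YUAN[3] showed to be equivalent to the linear programming method of CHARNES AND COOPER.[4]

With a constant denominator the rule is Dantzig's, so on general constraints it is exponential, by the example of KLEE AND MINTY.[5] The attraction of a direct method, however, is that it keeps the structure of the constraints. One may therefore hope to improve Swarup's finiteness result to a polynomial bound whenever that structure makes Dantzig's rule efficient. Two classical structures of this kind are the following.

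(i) *Network problems.* An acyclic directed graph has a sink, $m$ other nodes, and $n$ arcs, parallel arcs being allowed. Each of the $m$ nodes has a supply $b_v>0$ and a path to the sink. The constraints say that outflow minus inflow equals supply. With a linear objective this is the shortest-path-tree problem, and ORLIN[6] proved that Dantzig's rule takes $O(m^2n\log m)$ pivots.

(ii) *Discounted problems.* There are $m$ states, with initial weights $b_v>0$, and $n$ actions. Action $e$ belongs to one state and leads to state $v$ with probability $\pi_e(v)$. For a discount factor $0<\gamma<1$ the constraints are
$$\textstyle\sum_{e\text{ at }v}x_e-\gamma\sum_e\pi_e(v)x_e=b_v .$$
For a linear objective and fixed $\gamma$, YE[7] proved that Dantzig's rule takes $O(mn\log m)$ pivots, and SCHERRER[8] reduced this to $O(mn)$. With the objective (1) we have a Markov ratio decision process.[9]

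For a linear objective the pivot sequence in both classes is independent of $b$, so these bounds hold for every $b>0$. We show that neither bound extends to ratios. Theorems 1 and 2 give the worst case $n^{\Theta(\log n)}$ in class (i), and Theorem 3 gives an exponential example in class (ii). The lower bounds concern the rule of greatest $\Delta_j$ in the variables just described, and they use right-hand sides with entries of very different sizes. We do not impose Swarup's condition that every $m$ columns be independent, which the algorithm does not need.

Superpolynomial bounds are known for other rules, such as Random-Facet on shortest paths[10] and policy iteration without discounting.[11] We know of no earlier one for Swarup's rule in either class. The closest work concerns shortest paths whose arc lengths depend linearly on a parameter. CARSTENSEN[12] showed that the optimal path can change $n^{\Omega(\log n)}$ times, and MULMULEY AND SHAH[13] and GAJJAR AND RADHAKRISHNAN[14] refined her construction. GUSFIELD[15] proved the matching upper bound. Our network borrows the recursive layered pattern of references 12–14.

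Many breakpoints do not by themselves make a ratio hard to maximize. The method of ISBELL AND MARLOW[16] updates the ratio only after solving a whole linear program, and by a theorem of RADZIK[17] it needs only polynomially many updates in class (i). Our main task is to make the algorithm's own pivots carry the ratio through the parameter intervals one after another.

## ALGORITHM

In a network problem every node has positive outflow. A feasible basis therefore consists of one arc out of each node other than the sink, and it is nondegenerate. We call such a basis a *tree*.

Give arc $e$ the *weight* $w_e(z)=c_e-zd_e$. For a tree $T$, let $y_v(z)$ be the weight of the tree path from $v$ to the sink. Then

$$F_T(z)=\alpha-z\beta+\textstyle\sum_v b_vy_v(z)=N-zD \tag{2}$$

is strictly decreasing, and its zero $z(T)$ is the objective value. The *gain* of an arc $e$ from $v$ to $u$ is $g_e=w_e+y_u-y_v$, evaluated at $z(T)$. Since $\Delta_e=Dg_e$, the algorithm enters an arc of greatest gain.

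At this fixed value of $z$, the pivot adds $g_e$ to the weight of every tree path through $v$ and leaves the other tree paths alone. The objective value increases strictly. By telescoping, every path from $v$ to the sink satisfies

$$\text{weight of the path}-y_v=\text{sum of the gains of its arcs}. \tag{3}$$

In a discounted problem the feasible bases are the *policies*, which choose one action in each state. We put $y_v=w_e+\gamma\sum_u\pi_e(u)y_u$ for the action $e$ chosen at $v$, and $g_e=w_e+\gamma\sum_u\pi_e(u)y_u-y_v$ for any action $e$ at $v$. Again (2) holds and $\Delta_e=Dg_e$.

**THEOREM 1.** *On a network problem with $n$ arcs the algorithm stops after $n^{O(\log n)}$ pivots, from any initial tree and however ties are broken.*

Let $y_v^*(z)$ be the greatest weight of a path from $v$ to the sink. The following lemma adapts the elimination argument of references 6 and 7 to a moving objective.

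**LEMMA 1.** *If every $y_v^*$ is affine on an interval $J$, then the algorithm meets $O(n^3m^8\log 2m)$ trees with $z(T)$ in $J$.*

*Proof.* For an arc $e$ from $v$ to $u$ put $\ell_e=y_v^*-y_u^*-w_e$. This function is nonnegative and affine on $J$. Let

$$\Phi_T=\textstyle\sum_v(y_v^*-y_v)=\sum_{e\in T}n_e\ell_e,$$

where $n_e$ is the number of tree paths that use $e$. Thus $n_e\geq1$ and $\sum n_e\leq m^2$. By (3), some arc has gain at least $\Phi_T/m^2$. The next tree $T'$ therefore satisfies

$$\Phi_{T'}\leq(1-m^{-2})\Phi_T\quad\text{at } z=z(T). \tag{4}$$

Consider the functions $\ell_f-h\ell_e/(2m^4)$, for all arcs $e,f$ and $h=0,1,\dots,2m^6$. Cut $J$ at the zeros of those that do not vanish identically. There are $O(n^2m^6)$ cut points and end points, and each is the value of at most one tree of the run.

Let $T_0,T_1,\dots$ be consecutive trees whose values lie in one open piece $J'$, with $T_0$ not optimal. Let $e$ be an arc of $T_0$ with greatest $\ell_e$ at $z(T_0)$. Then $\ell_e>0$ throughout $J'$. Let $\psi_p$ be the value of $\Phi_{T_p}/\ell_e$ at $z(T_p)$, so that $\psi_0\leq m^2$.

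Suppose $\psi_p\leq m^2$. By (4), every arc $f$ of $T_{p+1}$ has $\ell_f/\ell_e\leq m^2$ at $z(T_p)$. By the choice of cuts, this quotient varies by at most $1/(2m^4)$ on $J'$. Hence

$$\psi_{p+1}\leq(1-m^{-2})\psi_p+1/(2m^2)\leq m^2 .$$

By induction $\psi_p\leq\frac12+m^2\exp(-p/m^2)$. For $p>m^2\ln(2m^2)$ we have $\psi_p<1$, and so $e\notin T_p$. The arc $e$ is thus excluded for as long as the value remains in $J'$. We now repeat the argument from the tree reached. It can be repeated at most $n$ times in $J'$, which proves the lemma. ∎

*Proof of Theorem 1.* We recall Gusfield's count. The greatest weight of a path of at most $2^p$ arcs between two given nodes is a convex function of $z$ with at most $n(2m+2)^p$ affine pieces. Indeed, the function for $p+1$ is a maximum, over at most $m+1$ midpoints, of sums of two functions for $p$. Take $p=\lceil\log_2m\rceil$. The real line then splits into $n^{O(\log n)}$ intervals to which Lemma 1 applies. ∎

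## NETWORK EXAMPLE

**THEOREM 2.** *For every $k\geq2$ there are a network problem with $n=O(k\,32^k)$ arcs and an initial tree from which the algorithm makes at least $2^{k(k+1)}$ pivots, however ties are broken. The data are rational numbers of length polynomial in $n$, and we may take $\alpha=\beta=0$ and $d>0$.*

Together with Theorem 1, this shows that the worst case over networks with at most $n$ arcs is $n^{\Theta(\log n)}$.

The example is a counter, each digit of which counts bonuses collected in one part of the network. Collecting a bonus raises the ratio just enough to change the best paths in the next part. In moving to those paths the algorithm drops the bonuses of that part, and it must then collect them again one at a time.

**The graph.** Put $B=2^k$. For $1\leq i\leq k$, a *strip of order $i$* has nodes $(l,r)$, where $0\leq l\leq2^i-1$ and the *row* $r$ satisfies $0\leq r\leq2Bl$. Its *source* is $(0,0)$, and the nodes with $l=2^i-1$ are all identified with the sink. *Layer* $l$ consists of the arcs

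$$(l-1,r)\to(l,r+\delta),\qquad\delta=0,1,\dots,2B,$$

and $\delta$ is called the *step* of the arc.

Layer $l$ has *type* $j$ if $l$ is an odd multiple of $2^{j-1}$, so the types run $1,2,1,3,1,2,1,\dots$. A *$j$-block* is a layer of type $j$ together with the $2^{j-1}-1$ layers on each side of it. It thus consists of a $(j-1)$-block, a layer of type $j$, and another $(j-1)$-block, a $0$-block being empty.

To the middle layer of the strip, which has type $i$, we add detours. For each tail $v$ of that layer and each $\delta=2,4,\dots,2B$, introduce a node $u(v,\delta)$ and a *bonus arc* from $v$ to it. Two arcs leave $u(v,\delta)$. They have the same heads, steps, and weights as the arcs of steps $\delta-1$ and $\delta$ out of $v$.

A strip of order $0$ is a source joined to the sink by a plain arc and a bonus arc.

The network consists of $B$ strips of each order $0,1,\dots,k$, with only the sink in common. It has $n=O(kB^5)$ arcs. Since $n\geq(2B+1)^2$, every row number is less than $n$. The number of $j$-blocks is $\kappa_j=B(2^{k-j+1}-1)$.

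**The weights.** Put $Q=1000n^2$ and

$$a_1=1/Q,\quad\varepsilon_j=a_j/Q,\quad\mu_j=\varepsilon_ja_j,\quad a_{j+1}=\mu_j/Q,\quad\eta=a_{k+1}/Q .$$

In the list $1,a_1,\varepsilon_1,\mu_1,a_2,\dots,\mu_k,a_{k+1},\eta$, each member is at most $1/Q$ times the one before it. So every member $\theta$ satisfies

$$n^2\times(\text{sum of the members after }\theta)<\theta/999. \tag{5}$$

Let $\xi=(\xi_1,\dots,\xi_j)$ be a string of integers between $0$ and $2B$. A path *follows* $\xi$ if, for each $h\leq j$, it has step $\xi_h$ in every layer of type $h$ that it crosses. Such a path rises by $s_j=\sum_{h\leq j}2^{j-h}\xi_h$ rows across a $j$-block. Define affine functions of $z$, depending on $\xi$, by $P_0=0$ and

$$\begin{aligned}
U_j&=\varepsilon_j\left[\xi_jz-\tfrac12a_j\xi_j^2-(s_{j-1}+\xi_j)P_{j-1}\right],\\
P_j&=P_{j-1}+a_j\xi_j+\kappa_jU_j .
\end{aligned}$$

The *norm* of an affine function is the sum of the absolute values of its two coefficients.

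**LEMMA 2.** *For $1\leq j\leq k$, the arcs of each $j$-block can be given affine functions $\omega_j$, of norm at most $n\varepsilon_j$, with the following property. For every $\xi=(\xi_1,\dots,\xi_j)$, their sum along any crossing of the block that follows $\xi$ is $U_j$.*

*Proof.* We construct at the same time functions $\chi_j$, of norm at most $1$, whose sum along such a crossing is $P_j$. Both families depend only on the position $l$ of the layer in the block, the row $r$ of the tail, and the step $\delta$. We define them for all $r\geq0$, and claim the bounds on the norms for $r\leq n$. For $j=0$ there is nothing to construct.

Given $\chi_{j-1}$, put

$$\bar\chi(l,r,\delta)=\textstyle\sum_{0\leq r'<r}\chi_{j-1}(l,r',\delta).$$

Let $G(r)$ be the sum of $\bar\chi$ along the crossing of a $(j-1)$-block that starts in row $r$ and follows $\xi$. Then $G(r+1)-G(r)=P_{j-1}$.

Let $\omega_j$ be $\varepsilon_j\bar\chi$ on the first $(j-1)$-block, $\varepsilon_j(\delta z-\frac12a_j\delta^2)$ on the layer of type $j$, and $-\varepsilon_j\bar\chi$ on the second $(j-1)$-block. The second block is entered $s_{j-1}+\xi_j$ rows above the first, so the sum is $U_j$. Each norm is at most $n\varepsilon_j$.

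Let $\chi_j$ be $\kappa_j\omega_j$, increased by $\chi_{j-1}$ on the first $(j-1)$-block and by $a_j\delta$ on the layer of type $j$. Its sum is $P_j$. Its norm is at most $\sum_{h\leq j}(na_h+n^2\varepsilon_h)$, which is less than $1$ by (5). ∎

The *basic weight* of an arc in a layer is the sum of the $\omega_j$ over the blocks that contain it. A bonus arc in a strip of order $i$ has basic weight $2a_{i+1}$, and the plain arc of order $0$ has basic weight $0$.

We now fix the data of (1). Put $\Lambda_i=(i+1)/(2a_{i+1})$. In a strip of order $i$, let $c_e-zd_e$ be $\Lambda_i$ times the basic weight of $e$. Let the supply be $1/\Lambda_i$ at the source and $\eta/\Lambda_i$ at the other nodes. For the present take $\alpha=0$ and $\beta=1$.

From here on, weights, gains, and the $y_v$ refer to basic weights. The algorithm enters an arc of greatest *priority* $\Lambda_ig_e$, and (2) becomes

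$$F_T(z)=-z+\textstyle\sum_{\text{sources}}y_v+\eta\sum_{\text{other nodes}}y_v. \tag{6}$$

Call the tree path from a source a *main path*. The main paths have at most $n$ arcs in all. By (5), each $y_v$ has norm less than $1$, and $F_T(z)+z$ has norm less than $1/999$. So the denominator is positive and $|z(T)|<1$.

**The intervals.** For $1\leq j\leq k+1$ put

$$I(\xi_1,\dots,\xi_j)=\{z:\ |z-P_{j-1}-a_j\xi_j|\leq a_j/4\},$$

and for the empty string put $I=[-1,1]$. The $j$-blocks have at most $n$ layers in all, so $\kappa_jU_j$ has norm at most $n^2\varepsilon_j$. Hence $P_j$ has norm less than $1/999$, and each of these sets is a closed interval in $[-1,1]$.

The intervals are nested. For if $z\in I(\xi_1,\dots,\xi_{j+1})$, then

$$|z-P_{j-1}-a_j\xi_j|\leq|z-P_j|+|\kappa_jU_j|\leq na_{j+1}+n^2\varepsilon_j<a_j/4 .$$

By a *starting node* of a strip we mean its source or a head of its middle layer.

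**LEMMA 3.** *Let $z\in I(\xi)$, and consider the paths from a given starting node to the sink. Suppose that one of them does not follow $\xi$, and that $h$ is the least type in which it fails. Then it is lighter, by more than $\mu_h/5$, than each of them that follows $\xi$.*

*Proof.* The functions $\omega_1,\dots,\omega_{h-1}$ contribute equally to the two paths compared. With $t=(z-P_{h-1})/a_h$, the function $\omega_h$ contributes

$$-\tfrac12\mu_h(\delta-t)^2+(\text{a term independent of }\delta) \tag{7}$$

in an $h$-block whose central layer is crossed with step $\delta$. Since $|t-\xi_h|\leq\frac14$, every $\delta\neq\xi_h$ loses at least $\mu_h/4$. By (5), the later functions $\omega_l$ and the bonus together contribute less than $\mu_h/999$ in absolute value to either path. ∎

The *digits* $\xi_1,\dots,\xi_{k+1}$ of a tree are defined as follows: $\xi_i$ is twice the number of strips of order $i-1$ whose main path uses a bonus arc. The bonuses on the main paths thus total $\sum a_i\xi_i$.

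**LEMMA 4.** *Let the digits of $T$ begin with $\xi_1,\dots,\xi_j$. Then $z(T)\leq\max I(\xi_1,\dots,\xi_j)$. If all main paths follow $(\xi_1,\dots,\xi_{j-1})$, then $z(T)\in I(\xi_1,\dots,\xi_j)$.*

*Proof.* Suppose first that the main paths follow $(\xi_1,\dots,\xi_{j-1})$. For each $h<j$, the function $\omega_h$ contributes $\kappa_hU_h$ to their total weight. By (5) and (6), for $|z|\leq1$,

$$F_T(z)=-(z-P_{j-1}-a_j\xi_j)+E,\qquad|E|<a_j/999 .$$

So $F_T$ is positive at the left end of the interval and negative at the right end.

In the general case we evaluate $F_T$ at the right end, counting the bonuses separately. By Lemma 3, a main path that fails to follow $(\xi_1,\dots,\xi_{j-1})$ contributes less than one that follows it. So $F_T$ is still negative there. ∎

**The pivots.** Call a tree *quiet* if no arc has priority greater than $k+1$. The last tree of the run is quiet. In a quiet tree the gains in a strip of order $i\geq1$ are at most $2na_{i+1}$. By (3) and (5), every node of that strip then satisfies

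$$y_v^*-y_v\leq2n^2a_{i+1}<\mu_i/400. \tag{8}$$

Call the index $i$ *open* if $\xi_i<2B$ and either $i=1$ or $\xi_{i-1}>0$.

**LEMMA 5.** *Let $T$ be a quiet tree with digits $\xi$.*

(i) *We have $z(T)\in I(\xi)$, and the tree paths from all starting nodes follow $\xi$. A zero digit is followed only by zeros.*

(ii) *An arc of positive gain with its tail on a main path of order $i-1$ exists if and only if $i$ is open. Every such arc has priority $i$, and entering it adds the bonus to that main path without changing its steps.*

*Proof.* (i) Suppose $z(T)\in I(\xi_1,\dots,\xi_{j-1})$, as is true for $j=1$. By Lemma 3 and (8), the paths in question follow $(\xi_1,\dots,\xi_{j-1})$. Lemma 4 then gives $z(T)\in I(\xi_1,\dots,\xi_j)$, and we continue up to $j=k+1$. The last assertion holds because no detour has step $0$.

(ii) By Lemma 3 an improved main path still follows $\xi$, so it differs from the old one only by acquiring the bonus. This requires $i$ to be open. The gain is $2a_i$, and the priority is $i$.

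Conversely, let $i$ be open, and take a strip of order $i-1$ whose main path has no bonus. For $i=1$ its bonus arc has positive gain. For $i>1$ let $v$ be the node at which the main path enters the middle layer. By (7) and (8), the tree uses the arc of step $\xi_{i-1}$ out of $u(v,\xi_{i-1})$. The bonus arc into that node therefore has gain $2a_i$. ∎

**LEMMA 6.** *Let $T_0$ be quiet and not optimal, with digits $\xi$. Let the algorithm continue through $T_1,\dots,T_q$, where $T_q$ is the next quiet tree. Then the digits of $T_q$ are either $\xi$ or*

$$(\xi_1,\dots,\xi_{i-1},\ \xi_i+2,\ 0,\dots,0), \tag{9}$$

*where $i$ is the largest open index.*

*Proof.* We first note a consequence of Lemma 3.

(∗) Suppose that the current value lies in $I(\zeta)$ for a string $\zeta$ of length $h$, and that a main path of order $h$ follows $\zeta$. Then that path can be improved by at most its bonus, so the arcs out of its nodes have priority at most $h+1\leq k+1$. A pivot made at a tree that is not quiet therefore leaves the path unchanged.

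*Case I. The first pivot changes no main path.* While the main paths are unchanged, the value stays in $I(\xi)$, by Lemma 4. By (∗) and induction they are unchanged up to $T_q$, whose digits are therefore $\xi$.

*Case II. The first pivot changes a main path.* By Lemma 5(ii) and the entering rule, it collects a bonus in a strip of order $i-1$, where $i$ is the largest open index. Put $\xi'=(\xi_1,\dots,\xi_{i-1},\xi_i+2)$. Lemma 4 gives $z(T_1)\in I(\xi')$.

While the main paths of orders less than $i$ are those of $T_1$, Lemma 4 also gives $z(T_1)\leq z(T_p)\leq\max I(\xi')$. By (∗) and induction these paths are unchanged up to $T_q$. Thus $z(T_p)\in I(\xi')$ for $1\leq p\leq q$, and the digits of $T_q$ begin with $\xi'$.

If $i=k+1$ we are done. Otherwise, by Lemma 5(i), it suffices to show that no main path of order $i$ has a bonus in $T_q$.

Fix a strip of order $i$. All the values $z(T_0),\dots,z(T_q)$ lie in $I(\xi_1,\dots,\xi_{i-1})$, and a pivot never lightens a tree path at the current value. By Lemma 3, the tree paths from the starting nodes of the strip follow $(\xi_1,\dots,\xi_{i-1})$ throughout. So the main path always enters the middle layer at the same node $v$. Moreover (7), with $h=i$, compares the ways of crossing that layer from $v$ and continuing in the tree.

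Let $u=u(v,\xi_i+2)$. At $T_0$ we have $|t-\xi_i|\leq\frac14$. The main path has middle step $\xi_i$, and by (7) and (8) the tree arc out of $u$ has step $\xi_i+1$. The first pivot does not touch this strip.

From $T_1$ on, $|t-\xi_i-2|\leq\frac14$. As long as neither the main path nor the tree arc out of $u$ has changed, the following hold.

(a) The direct arc of step $\xi_i+2$ out of $v$ has gain at least $\frac32\mu_i-2a_{i+1}>\mu_i$.

(b) The unused arc out of $u$ has gain at most $\frac34\mu_i$.

(c) Any other pivot that changes the main path has smaller gain than the arc in (a). Indeed, $u$ still leads to step $\xi_i+1$, so the new path would not follow $\xi'$, and Lemma 3 applies.

The main path must change by the time $T_q$ is reached, since it then follows $\xi'$. By (a)–(c), the first pivot that changes either the main path or the arc out of $u$ enters the direct arc. The resulting main path follows $\xi'$ and has no bonus. By (∗) it remains unchanged up to $T_q$. ∎

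*Proof of Theorem 2.* Start from any tree that uses the plain arcs in the strips of order $0$. The bonus arcs of these strips have priority $1$, so the first quiet tree has $\xi_1=0$. By Lemma 5(i) all its digits are zero.

Consider the strings of length $k+1$ that consist of digits from $\{2,4,\dots,2B\}$ followed by zeros, either part being possibly empty. Rule (9) takes each of them to its lexicographic successor among these strings. By Lemma 5(ii) the algorithm cannot stop while an index is open, so it ends with $(2B,\dots,2B)$. By Lemma 6 it passes through all the strings, and hence makes at least $B^{k+1}=2^{k(k+1)}$ pivots.

We have $a_j=Q^{2-3\cdot2^{j-1}}$. The recursion in Lemma 2 therefore produces data with $O(2^k\log n)$ binary digits.

It remains to make $d$ positive and $\beta$ zero. Let $L_v$ be the greatest number of arcs on a path from $v$ to the sink. For each arc $e$ from $v$ to $u$ in a strip of order $i$, add $\lambda\Lambda_i(L_v-L_u)$ to $d_e$. On $AX=b$ this adds to $d'X$ the constant

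$$\lambda\left(\textstyle\sum_{\text{sources}}L_v+\eta\sum_{\text{other nodes}}L_v\right).$$

Choose $\lambda$ to make this constant $1$, and put $\beta=0$. No $\Delta_j$ changes. Since $\lambda>1/(2n)$, while originally $|d_e|<\Lambda_i/(999n)$, every $d_e$ is now positive. ∎

## DISCOUNTED EXAMPLE

Random transitions allow a state to average the values of other states. A counter can then be built with five states per digit.

**THEOREM 3.** *Fix $0<\gamma<1$. For every $k\geq1$ there are a discounted problem with $5k+2$ states, each with at most two actions, and an initial policy from which the algorithm makes at least $2^{k+1}-1$ pivots. Here $\alpha=\beta=0$ and $d\geq0$. If $\gamma$ is rational, the data are rational numbers of length polynomial in $k$.*

With at most two actions per state there are at most $2^m$ policies, so the worst case is $2^{\Theta(m)}$.

We first describe a terminating process without discounting, in which every initial weight is $1$. The notation of the preceding section is no longer needed. Put $M=5k+1$ and $a_0=1$, and for $1\leq i\leq k$ put

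$$\theta_i=8^{1-i}/(2M),\quad a_i=\tfrac12\theta_ia_{i-1},\quad\kappa_i=3+\tfrac52(k-i),\quad\tau_i=\theta_i\kappa_i .$$

Then $\theta_i\leq\frac1{12}$ and $\tau_i\leq\frac14$.

The $M$ states are $p_i,q_i,\hat p_i,\hat q_i$ for $1\leq i\leq k$, and the *switches* $s_0,\dots,s_k$. Denoting the value of a state by its name, we specify the process by its optimality equations:

$$\begin{aligned}
p_1&=-\tfrac12z,& q_1&=-\tfrac32z,\\
\hat p_i&=\max(p_i+a_i,\ q_i-a_i),&\hat q_i&=\max(p_i-a_i,\ q_i+a_i),\\
s_0&=\max(1-z,\ -1-z),& s_i&=\max(\hat p_i,\ \hat q_i),
\end{aligned}$$

and, for $i<k$, with the upper sign for $p_{i+1}$ and the lower sign for $q_{i+1}$,

$$p_{i+1},\,q_{i+1}=\tfrac14(p_i+q_i+\hat p_i+\hat q_i)\pm\tfrac1{16}\left[(p_i-q_i)-2(\hat p_i-\hat q_i)-\tau_i(\hat p_i+\hat q_i-p_i-q_i)\right].$$

Each argument of a maximum is an action, and a state defined without a maximum has one action. In the last formula the four coefficients are positive and sum to $1$, so they are transition probabilities. The process ends at $p_1$, $q_1$, or $s_0$, and so $D\geq M/2$ under every policy.

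Put $\sigma_i=+1$ or $-1$ according as $s_i$ takes its first or its second action. Define digits by $\xi_0=1$ and $\xi_{i+1}=\sigma_i\xi_i$.

**LEMMA 7.** *Suppose that under a policy no action outside the switches has positive gain. Then the unused action of $s_i$ has gain $-2\xi_{i+1}a_i$, for $0\leq i\leq k$.*

*Proof.* Fix the switches. Let $F(z)$ be the sum of all $M$ values when the other states obey the optimality equations. As a maximum of strictly decreasing affine functions, $F$ has exactly one zero. By hypothesis this zero is the value of the policy. We shall compute it.

Write $p_i=h_i+r_i$ and $q_i=h_i-r_i$. Let $K_i=\max(|r_i|,a_i)$, and let $S_i$ be the point of $[-a_i,a_i]$ nearest to $r_i$. Then $h_1=-z$, $r_1=z/2$, and

$$\begin{aligned}
\hat p_i&=h_i+K_i+S_i,&\hat q_i&=h_i+K_i-S_i,\\
h_{i+1}&=h_i+\tfrac12K_i,& r_{i+1}&=\tfrac18(r_i-2S_i-\tau_iK_i).
\end{aligned} \tag{10}$$

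The five states with index $i\geq1$ have total value $5h_i+3K_i+\sigma_iS_i$. Hence, with $S_0=1$,

$$F(z)=-Mz+\textstyle\sum_{i=1}^k\kappa_iK_i+\sum_{i=0}^k\sigma_iS_i. \tag{11}$$

Define $\rho_{k+1}=\xi_{k+1}a_k$ and

$$\rho_i=(\xi_ia_{i-1}+\rho_{i+1})/(1-\xi_i\tau_i)\qquad(i=k,\dots,1).$$

We claim that $\frac12a_{i-1}\leq\xi_i\rho_i\leq2a_{i-1}$. This is clear for $i=k+1$. If it holds for $i+1$, then $|\rho_{i+1}|\leq2a_i\leq a_{i-1}/12$. So $\xi_i\rho_i/a_{i-1}$ lies between $11/15$ and $13/9$, and the claim holds for $i$.

Now take $z=\rho_1/M$, so that $r_1=\theta_1\rho_1$. If $r_i=\theta_i\rho_i$, the claim gives $\xi_ir_i\geq a_i$. Then $K_i=\xi_ir_i$ and $S_i=\xi_ia_i$, and (10) gives $r_{i+1}=\theta_{i+1}\rho_{i+1}$ when $i<k$. These relations therefore hold for all $i$.

It follows that $\sigma_iS_i=\xi_{i+1}a_i$ and $\kappa_iK_i+\xi_ia_{i-1}=\rho_i-\rho_{i+1}$. The sum (11) telescopes to zero, so this $z$ is the value of the policy. The gain at $s_i$ is $-2\sigma_iS_i=-2\xi_{i+1}a_i$. ∎

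*Proof of Theorem 3.* Number the states $1,\dots,M$ in the order

$$p_1,\ q_1,\ \hat p_1,\ \hat q_1,\ \dots,\ p_k,\ q_k,\ \hat p_k,\ \hat q_k,\ s_k,\ s_{k-1},\ \dots,\ s_0 .$$

Every transition leads to a lower number. Suppose that we always pivot at the lowest-numbered state having an action of positive gain. A switch is then changed, or the run stops, only when Lemma 7 applies. The switch changed is $s_i$, where $i$ is the largest index with $\xi_{i+1}=-1$. Changing it reverses $\xi_{i+1},\dots,\xi_{k+1}$.

Reading $-1$ as the binary digit $0$, this adds one to the number $\xi_1\cdots\xi_{k+1}$. Start with $\sigma_0=-1$ and $\sigma_i=+1$ for $i\geq1$, so that the number is zero. The run cannot stop until every digit is $+1$. It therefore makes $2^{k+1}-1$ pivots at switches.

We now introduce the discount and make the algorithm obey this order, by a scaling of the kind used in reference 5. Choose an integer $\Lambda\geq1/\gamma$ that exceeds the quotient of any two positive gains under any policy. Each gain is a quotient of determinants of order $O(M)$ in the data, so $\Lambda$ may be taken of polynomial length.

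At state $v$, multiply $c_e$ and $d_e$ by $\Lambda^{-v}$ and put $b_v=\Lambda^v$. Multiply the probability of each transition from $v$ to $u$ by $\Lambda^{u-v}/\gamma$, which is at most $1$. Send the remaining probability to one absorbing state, which has $c=d=0$ and initial weight $1$.

In this discounted problem the value and the gains at state $v$ are $\Lambda^{-v}$ times the old ones, and (2) is unchanged. By the choice of $\Lambda$, the greatest $\Delta_j$ always belongs to the lowest-numbered state with a positive gain. The algorithm therefore makes the run just described. ∎

## NUMERICAL EXAMPLE

Take $k=1$ in Theorem 3. Multiplying all values by $24$ and dropping the index from the first four states, we have

$$p=-12z,\qquad q=-36z,\qquad\hat p=\max(p+1,\ q-1),\qquad\hat q=\max(p-1,\ q+1),$$

$$s_1=\max(\hat p,\ \hat q),\qquad s_0=\max(24-24z,\ -24-24z).$$

Table I shows the run. The last four columns give the gain of the unused action at each state before scaling, with the entering action in bold type. For $\gamma\geq1/25$, the factor $\Lambda=25$ is enough to make the algorithm choose as shown.

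**TABLE I**

| Pivots made | $\hat p$ uses | $\hat q$ uses | $\sigma_1$ | $\sigma_0$ | $z=N/D$ | $\hat p$ | $\hat q$ | $s_1$ | $s_0$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $q$ | $q$ | + | − | −25/180 | −4/3 | −16/3 | **2** | 48 |
| 1 | $q$ | $q$ | − | − | −23/180 | −16/15 | −76/15 | −2 | **48** |
| 2 | $q$ | $q$ | − | + | 25/180 | **16/3** | 4/3 | −2 | −48 |
| 3 | $p$ | $q$ | − | + | 27/156 | −80/13 | **28/13** | 54/13 | −48 |
| 4 | $p$ | $p$ | − | + | 23/108 | −64/9 | −28/9 | **2** | −48 |
| 5 | $p$ | $p$ | + | + | 25/108 | −68/9 | −32/9 | −2 | −48 |

No transition joins $s_0$ to any of the other five states, so with a linear objective the second pivot could not affect them. Here it raises $z$, and $s_1$ has to return to the action it gave up. Each further level of the construction more than doubles the number of pivots at switches.
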